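\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand\code{\mathcal{C}}
\newcommand\Xc{\mathcal{X}}
\newcommand\Yc{\mathcal{Y}}
\newcommand\Tc{\mathcal{T}}

\begin{document}

\title{\LARGE Ties in List Decoding under Arbitrary Priors: Their Exact Worst-Case Cost on the Binary Symmetric Channel and a Dichotomy for Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the minimum error probability $a_n(L)$ of a code of blocklength $n$ under list-of-$L$ decoding with the error probability $b_n(L)$ that remains when all ties are resolved in favor of the transmitted codeword. The codewords are distinct and their prior is arbitrary. For the binary symmetric channel (BSC) with crossover probability $0<p<1/2$, we prove that $a_n(L)\le p^{-\min\{n,L\}}b_n(L)$, with equality for some code and prior whenever $L<2^n$. The previous bounds for arbitrary codes covered only $L=1$ and grew linearly with $n$. We then classify all discrete memoryless channels with finite alphabets. If every confusable set of at most $L+1$ inputs has tropically independent rows on its common outputs, then $a_n(L)\le K^{\min\{n,L\}}b_n(L)$, where $K$ depends only on the channel. Otherwise, whenever $L<2^n$, some code and prior have $b_n(L)=0<a_n(L)$. For a channel with two confusable inputs and list sizes $L_n<2^n$, the worst-case ratio is subexponential in $n$ if and only if $L_n=o(n)$ and the independence condition holds for all large $n$.
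\end{abstract}

\begin{IEEEkeywords}
Binary symmetric channel, decoder ties, discrete memoryless channel, error exponent, list decoding, Poor-Verd\'u bound, tropical linear independence.
\end{IEEEkeywords}

\section{Introduction}

Poor and Verd\'u \cite{pv} bounded the error probability of multihypothesis testing from below in terms of the posterior distribution. Chen and Alajaji \cite{gpv} introduced a tilting parameter into this bound, and its limit for large tilting was identified in \cite{conf}. For a code of blocklength $n$, the limit $b_n$ is the probability that some codeword is strictly more probable, given the output, than the one that was sent. The gap between $b_n$ and the minimum error probability $a_n$ is therefore due entirely to decoder ties.

For the binary symmetric channel (BSC) with crossover probability $0<p<1/2$ and equiprobable codewords, Chang, Chen, Alajaji and Han \cite{ccah} proved that
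\begin{equation}\label{old}
b_n\le a_n\le(1+cn)\,b_n,\qquad c\triangleq\frac{1-p}{p}.
\end{equation}
Chang, Chen and Alajaji \cite{cca} later allowed arbitrary priors, with the factor $1+2cn$. To our knowledge, these are the best published comparisons for arbitrary codes. The extension to general channels was left open in \cite{ccah}.

In this paper, we study the cost of ties for every list size $L$ and every discrete memoryless channel (DMC). Let $a_n(L)$ and $b_n(L)$ be the list-decoding versions of $a_n$ and $b_n$, defined in \eqref{defa} and \eqref{defb}. For the BSC we show that every code and prior satisfy
\begin{equation}\label{new}
b_n(L)\le a_n(L)\le(1+c)^{\min\{n,L\}}\,b_n(L),
\end{equation}
and that a suitable code and prior attain the upper bound whenever $L<2^n$. The special case $L=1$ replaces $n$ by $1$ in \eqref{old}. For a general DMC and arbitrary priors, we give a single-letter condition under which a bound of the same form holds, and without which no finite factor suffices once $2^n>L$. The condition depends on the list size. For example, on the ternary symmetric channel ties cost a bounded factor when $L=1$, but can account for every error when $L=2$.

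List decoding goes back to Elias \cite{elias}, and its minimum error probability is studied from the hypothesis testing viewpoint in \cite{ag}. The effect of ties on random coding bounds is analyzed in \cite{hke,honda}; our bounds instead hold for each individual code. We borrow from \cite{ccah} the idea of altering an output symbol to turn a tie into an error. A related one-coordinate alteration underlies Ta-Shma's proof \cite{tashma} of the isolation lemma \cite{mvv}. Our single-letter condition is tropical linear independence, whose theory is developed in \cite{dss,ir,agg}.

Section~\ref{sec:main} states the results and outlines their proofs. Sections~\ref{sec:bsc} and~\ref{sec:dmc} treat the BSC and the general DMC, respectively, and Section~\ref{sec:concl} lists some remaining questions.

We write $[n]\triangleq\{1,\ldots,n\}$ and $\ell^+\triangleq\max\{\ell,0\}$. For distinct words $x$ and $x'$, the first index at which they differ is denoted by $\partial(x,x')$.

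\section{Analysis of the Lower Bound $b_n(L)$ for Arbitrary Codes, Priors and List Sizes}\label{sec:main}

Let $W$ be a DMC with finite input and output alphabets $\Xc$ and $\Yc$, of sizes $q\ge2$ and $r$. A code is a set $\code_n\subseteq\Xc^n$, so its codewords are distinct. A prior is a strictly positive distribution $\pi$ on $\code_n$. Put
\[
P(x,y)\triangleq\pi(x)\prod_{i=1}^nW(y_i|x_i),\qquad x\in\code_n,\ y\in\Yc^n.
\]
Fix an integer $L\ge1$. A list decoder outputs at most $L$ codewords and errs if the transmitted one is not among them. We assume $|\code_n|>L$, since otherwise both probabilities below vanish.

Let $P_{(1)}(y)\ge P_{(2)}(y)\ge\cdots$ be the values $P(x,y)$, $x\in\code_n$, in nonincreasing order. Any decoder that outputs $L$ codewords with the largest values is optimal, however it breaks ties. Its error probability is
\begin{equation}\label{defa}
a_n(L)\triangleq\sum_{y}\sum_{j>L}P_{(j)}(y).
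\end{equation}
Call $(x,y)$ a \emph{strict error} if at least $L$ codewords $x'$ satisfy $P(x',y)>P(x,y)$, or equivalently if $P(x,y)<P_{(L)}(y)$. Define
\begin{equation}\label{defb}
b_n(L)\triangleq\sum_{(x,y)\text{ a strict error}}P(x,y).
\end{equation}
Clearly $b_n(L)\le a_n(L)$, and $L=1$ gives the quantities in \eqref{old}.

\begin{theorem}\label{thm:bsc}
Let $W$ be the BSC with crossover probability $0<p<1/2$. For all $n$ and $L$, every code and every prior,
\begin{equation}\label{bscbound}
b_n(L)\le a_n(L)\le p^{-\min\{n,L\}}\,b_n(L).
\end{equation}
Whenever $L<2^n$, some code and prior have $a_n(L)/b_n(L)=p^{-\min\{n,L\}}$. Whenever $L<n$, some code with the uniform prior has $a_n(L)/b_n(L)\ge p^{-L}/(L+1)$; if moreover $L\in\{1,2\}$, some such code has ratio exactly $p^{-L}$.
\end{theorem}

Since $1+c=1/p$, \eqref{bscbound} is the same as \eqref{new}. The result for general channels uses the following notion.

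\begin{definition}\label{def:ind}
For nonempty $A\subseteq\Xc$, let $\Yc_A\triangleq\{o\in\Yc:W(o|\alpha)>0\text{ for all }\alpha\in A\}$. The set $A$ is \emph{confusable} if $\Yc_A\neq\emptyset$. A confusable set $A$ is \emph{independent} if, for all positive weights $(\theta_\alpha)_{\alpha\in A}$, there is an output $o\in\Yc_A$ at which
\[
\min_{\alpha\in A}\theta_\alpha W(o|\alpha)
\]
is attained by exactly one $\alpha$. The channel is \emph{$L$-independent} if every confusable set of at most $L+1$ inputs is independent.
\end{definition}

Independence of $A$ is tropical linear independence of the rows of $(-\log W(o|\alpha))_{\alpha\in A,\,o\in\Yc_A}$ in the sense of \cite{agg}. Singletons are independent. A confusable pair is independent exactly when its two rows of $W$ are not proportional on their common outputs.

\begin{theorem}\label{thm:dmc}
For every DMC $W$, there are constants $K<\infty$ and $0\le\eta<1$, depending only on $W$, such that the following hold for all $n$ and $L$.
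\begin{enumerate}
\item[i)] If $W$ is $L$-independent, then every code and prior satisfy
\begin{equation}\label{dmcbound}
b_n(L)\le a_n(L)\le K^{\min\{n,L\}}\,b_n(L).
\end{equation}
\item[ii)] If $W$ has a confusable pair of inputs and $L<2^n$, then some code and prior satisfy $a_n(L)>0$ and $b_n(L)=\eta^{\min\{n,L\}}a_n(L)$.
\item[iii)] If $W$ is not $L$-independent and $L<2^n$, then some code and prior satisfy $b_n(L)=0<a_n(L)$.
\end{enumerate}
\end{theorem}

Zero transition probabilities are allowed in Theorem~\ref{thm:dmc}. The priors in ii) and iii) are in general not uniform.

\begin{example}
The BSC is $L$-independent for every $L$. The binary erasure channel with positive erasure probability is $L$-independent for no $L$. Now consider a $q$-ary symmetric channel with $q\ge3$ and positive entries, whose diagonal entries exceed the others. It is $1$-independent. However, among any three inputs, at least two have the smallest likelihood at each output, so it is not $2$-independent. Three equiprobable codewords that differ only in their first letter have $b_n(2)=0<a_n(2)$.\hfill$\Box$
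\end{example}

Let $\Gamma_n(L)\in[1,\infty]$ be the supremum of $a_n(L)/b_n(L)$ over all codes and priors with $a_n(L)>0$, taken to be $1$ if there are none. The next two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:exp}
Suppose that $W$ has a confusable pair of inputs, and let $1\le L_n<2^n$.
\begin{enumerate}
\item[i)] $\frac1n\log\Gamma_n(L_n)\to0$ if and only if $L_n=o(n)$ and $W$ is $L_n$-independent for all large $n$.
\item[ii)] If $W$ is $L_n$-independent for all large $n$, the codes $\code_n$ have minimum Hamming distances $d_n$, and $\log(L_n+1)=o(d_n)$, then $a_n(L_n)\le e^{o(n)}b_n(L_n)$ for all priors.
\end{enumerate}
\end{corollary}

On the BSC, therefore, ties never affect the error exponent when the list size is sublinear. For codes whose minimum distance grows linearly, the same is true of all subexponential list sizes.

\begin{corollary}\label{cor:gen}
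For Lebesgue almost every DMC with $q$ inputs and $r$ outputs, and every $L$, we have $\sup_n\Gamma_n(L)<\infty$ if and only if $\min\{L+1,q\}\le r$.
\end{corollary}

\medskip\noindent\textit{Overview of the Proofs}: As $a_n(L)$ does not depend on how ties are broken, we may choose a convenient rule. On the BSC, we arrange that the transmitted word loses a tie only when the first bit distinguishing it from its competitor is received correctly. Flipping that bit makes the loss strict and weakens no other competitor. An induction over the coordinates then shows that at most $\min\{n,L\}$ flips have to be paid for.

This monotonicity fails for larger alphabets. Independence still lets us create a strict error among any $L+1$ codewords of positive probability by changing at most $L$ output symbols. The difficulty is that many outputs may lead to the same strict error. To count them, we slice the joint distribution into level sets. While a level set is small, there are few coordinates that could have been changed. When it is large, either it already has many strict errors, or it contains many tied pairs that are close together in its prefix tree. Each such tie can be broken by one change whose position can be recovered afterwards. The two resulting inequalities combine to give \eqref{dmcbound}.

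All our lower-bound constructions use the following consequence of the definitions:
\begin{equation}\label{small}
|\code_n|=L+1\quad\Longrightarrow\quad
a_n(L)=\sum_y\min_xP(x,y),\qquad b_n(L)=\sum_{y:\text{ the minimizer is unique}}\min_xP(x,y),
\end{equation}
with the exception of one four-word code that is evaluated directly.

\section{The Proof of Theorem \ref{thm:bsc}}\label{sec:bsc}

Section~\ref{bsc1} fixes the decoder, Section~\ref{bsc2} proves the upper bound, and Section~\ref{bsc3} constructs the extremal codes.

\subsection{A Tie-Breaking Rule and the Corresponding Groups of Competitors}\label{bsc1}

Given $y$, order the codewords by decreasing $P(x,y)$. Among codewords with equal values, put first the one for which $x\oplus y$ is lexicographically larger. This is a total order, and the decoder that outputs the first $L$ codewords is optimal.

Fix the transmitted codeword $x$. The noise $Z=x\oplus Y$ has independent Bernoulli$(p)$ components. For $x'\ne x$ and $z=x\oplus y$,
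\[
\Lambda_{x'}(z)\triangleq\frac{P(x',y)}{P(x,y)}=\frac{\pi(x')}{\pi(x)}\prod_{j:\,x'_j\ne x_j}c^{2z_j-1}.
\]
Since $c>1$, this ratio is nondecreasing in every component of $z$. If $\partial(x,x')=i$, it depends only on $z_i,\ldots,z_n$ and is strictly increasing in $z_i$. Moreover, $x'$ precedes $x$ exactly when $\Lambda_{x'}(z)>1$, or when $\Lambda_{x'}(z)=1$ and $z_i=0$.

\begin{definition}
Among the codewords $x'$ with $\partial(x,x')=i$, let $F_i(z_i,\ldots,z_n)$ count those that precede $x$, and let $G_i(z_i,\ldots,z_n)$ count those with $\Lambda_{x'}(z)>1$. For $0\le i\le n$, $v\in\{0,1\}^{n-i}$ and an integer $\ell$, put
\begin{align*}
f_i(\ell,v)&\triangleq\Pr\{F_1+\cdots+F_i\ge\ell\mid(Z_{i+1},\ldots,Z_n)=v\},\\
g_i(\ell,v)&\triangleq\Pr\{G_1+\cdots+G_i\ge\ell\mid(Z_{i+1},\ldots,Z_n)=v\}.
\end{align*}
\end{definition}

By the preceding observations, each $G_i$ is nondecreasing in every component, and
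\begin{equation}\label{FG}
G_i(0,v)\le F_i(0,v)\le G_i(1,v)=F_i(1,v).
\end{equation}

\subsection{An Induction over the Coordinates}\label{bsc2}

\begin{proposition}\label{prop:ind}
For all $i$, $\ell$ and $v$, we have $p^{\min\{i,\ell^+\}}f_i(\ell,v)\le g_i(\ell,v)$.
\end{proposition}
\begin{IEEEproof}
We use induction on $i$. If $i=0$ or $\ell\le0$, then $f_i(\ell,v)=g_i(\ell,v)$. Otherwise let $m=\min\{i,\ell\}\ge1$, $k_0=F_i(0,v)$ and $k_1=F_i(1,v)=G_i(1,v)$. Conditioning on $Z_i$ gives
\begin{align}
f_i(\ell,v)&=(1-p)f_{i-1}(\ell-k_0,0v)+p\,f_{i-1}(\ell-k_1,1v),\label{recf}\\
g_i(\ell,v)&=(1-p)g_{i-1}(\ell-G_i(0,v),0v)+p\,g_{i-1}(\ell-k_1,1v).\label{recg}
\end{align}

Suppose that $k_0=0$. Then $G_i(0,v)=0$ by \eqref{FG}. The induction hypothesis compares \eqref{recf} and \eqref{recg} term by term, with exponents at most $m$, and the claim follows.

Suppose that $k_0\ge1$. Then $k_1\ge k_0\ge1$, so the induction hypothesis applies to both terms of \eqref{recf} with exponents at most $m-1$. Hence
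\begin{align*}
p^{m-1}f_i(\ell,v)&\le(1-p)g_{i-1}(\ell-k_0,0v)+p\,g_{i-1}(\ell-k_1,1v)\\
&\le g_{i-1}(\ell-k_1,1v)\\
&\le p^{-1}g_i(\ell,v).
\end{align*}
The second inequality holds because $k_1\ge k_0$ and $G_1,\ldots,G_{i-1}$ are nondecreasing in $z_i$. The third follows from \eqref{recg}.
\end{IEEEproof}

Take $i=n$ and $\ell=L$, so that $v$ is empty. Then $f_n$ is the conditional error probability of our decoder given $x$, and $g_n$ is the conditional probability of a strict error given $x$. Averaging over $\pi$ proves \eqref{bscbound}.

\subsection{Construction of Extremal Codes}\label{bsc3}

We give the main construction for a general channel, so that it also proves Theorem~\ref{thm:dmc} ii).

\begin{proposition}\label{prop:ext}
Let $A=\{0,1\}$ be a confusable pair of inputs of a DMC $W$. Let $\vartheta$ be the minimum of $W(o|1)/W(o|0)$ over $o\in\Yc_A$, let $O$ be the set of minimizers, and put
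\[
\eta\triangleq\frac{W(\Yc_A\setminus O|0)}{W(\Yc_A|0)}<1.
\]
If $L<2^n$, then some code and prior satisfy $a_n(L)>0$ and $b_n(L)=\eta^{\min\{n,L\}}a_n(L)$.
\end{proposition}
\begin{IEEEproof}
Let $m=\min\{n,L\}$, and let $e_i\in A^n$ have a single one, at index $i$. Choose $\code_n\subseteq A^n$ of size $L+1$ containing the zero word $\mathbf0$ and $e_1,\ldots,e_m$. Every codeword is then zero outside $[m]$. Take $\pi(x)$ proportional to $\vartheta^{-|x|}$, where $|x|$ is the Hamming weight.

The minimum in \eqref{small} is positive exactly when $y_i\in\Yc_A$ for $i\le m$ and $W(y_i|0)>0$ for $i>m$. For such $y$,
\[
\frac{P(x,y)}{P(\mathbf0,y)}=\prod_{i:\,x_i=1}\frac{W(y_i|1)}{\vartheta\,W(y_i|0)}\ge1.
\]
Thus $\mathbf0$ is a minimizer. It is the only one exactly when $y_i\notin O$ for all $i\le m$. By \eqref{small}, $a_n(L)=\pi(\mathbf0)W(\Yc_A|0)^m$ and $b_n(L)=\pi(\mathbf0)W(\Yc_A\setminus O|0)^m$.
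\end{IEEEproof}

For the BSC we have $O=\{0\}$ and $\eta=p$, so the upper bound in \eqref{bscbound} is attained.

It remains to treat uniform priors. Appending zeros to all codewords changes neither $a_n(L)$ nor $b_n(L)$. For $L=1$, the code $\{00,11\}$ has $a_2(1)=p$ and $b_2(1)=p^2$. For $L=2$, take $\{000,011,101,110\}$. The two largest distances from $y$ to the codewords are $2,2$ if $y$ has even weight, and $1,3$ otherwise. Hence $a_3(2)=2p^2(1-p)+p(1-p)^2+p^3=p$, while $b_3(2)=p^3$.

For general $L<n$, take $\{e_1,\ldots,e_{L+1}\}$. A strict error occurs exactly when all the first $L+1$ bits are flipped, so $b_n(L)=p^{L+1}$. The likelihood of each $e_j$ is at least $1/c$ times that of $\mathbf0$, so \eqref{small} gives $a_n(L)\ge1/(c(L+1))\ge p/(L+1)$. This completes the proof of Theorem~\ref{thm:bsc}.

\section{The Proof of Theorem \ref{thm:dmc}}\label{sec:dmc}

Part ii) is Proposition~\ref{prop:ext}, and part iii) is proved in Section~\ref{dmc1}. The remaining subsections prove part i). We abbreviate $a=a_n(L)$ and $b=b_n(L)$. Table~\ref{tab} collects the notation.

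\begin{table}[t]
\centering
\caption{Notation for the proof of Theorem~\ref{thm:dmc}.}\label{tab}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline\hline
$q$, $r$, $\kappa$&The input and output alphabet sizes, and the smallest positive entry of $W$\\\hline
$I(H)$&The set of indices $\partial(x,x')$ for distinct $x,x'\in H$\\\hline
$H(y,t)$, $N(y,t)$&The set of codewords with $P(x,y)\ge t$, and its size\\\hline
$s(y,t)$&The number of $x\in H(y,t)$ for which $(x,y)$ is a strict error\\\hline
$\mu$&Counting measure in $y$ times Lebesgue measure in $t$\\\hline
$U(R)$&The probability carried by level sets with more than $R$ codewords\\\hline
\end{tabular}
\end{table}

\subsection{Channels That Are Not $L$-Independent}\label{dmc1}

Let $A$ be a confusable set that is not independent, with $2\le|A|\le L+1$. Choose weights $\theta$ for which the minimum in Definition~\ref{def:ind} is attained at least twice at every $o\in\Yc_A$. Fix $\alpha_0\in A$, and call the words $(\alpha,\alpha_0,\ldots,\alpha_0)$, $\alpha\in A$, special. Since $|A|^n\ge2^n>L$, there is a code $\code_n\subseteq A^n$ of size $L+1$ containing all special words. Give them the weights $\theta_\alpha$, give every other codeword the weight $2\kappa^{-n}\max_\alpha\theta_\alpha$, and normalize to obtain $\pi$. Here and below, $\kappa$ is the smallest positive entry of $W$.

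The minimum in \eqref{small} is positive for $y\in\Yc_A^n$, so $a>0$. Whenever it is positive, we have $y_1\in\Yc_A$, and every other codeword is more probable than every special word. The values $P(x,y)$ of the special words are proportional to $\theta_\alpha W(y_1|\alpha)$, so the minimum is attained at least twice. Hence $b=0$, which proves iii).

\subsection{Creating a Strict Error among $L+1$ Codewords}\label{dmc2}

From now on, $W$ is $L$-independent. We need the following normal form. It is a version of a known property of tropically independent vectors \cite{dss,agg}; a short proof is included in Appendix~\ref{app:nf}.

\begin{proposition}\label{prop:nf}
If $A$ is independent, then there are positive numbers $(u_\alpha)_{\alpha\in A}$ and outputs $(o_\alpha)_{\alpha\in A}$ in $\Yc_A$ such that
\begin{equation}\label{nf}
\frac{W(o_\alpha|\alpha)}{u_\alpha}<\frac{W(o_\alpha|\beta)}{u_\beta}\qquad\text{for all distinct }\alpha,\beta\in A.
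\end{equation}
\end{proposition}

Say that $J\subseteq[n]$ \emph{separates} a set of words if their restrictions to $J$ are pairwise distinct.

\begin{proposition}\label{prop:iso}
Let $Q$ be a set of $L+1$ codewords separated by $J$, and suppose that $P(x,y)>0$ for all $x\in Q$. Then there is an output $w$, equal to $y$ outside $J$, such that $P(x,w)>0$ for all $x\in Q$ and $(x^*,w)$ is a strict error for some $x^*\in Q$.
\end{proposition}
\begin{IEEEproof}
For $i\in J$, the set $A_i=\{x_i:x\in Q\}$ has at most $L+1$ letters and has the common output $y_i$. It is therefore independent. Let $u_{i,\alpha}$ and $o_{i,\alpha}$ be given by Proposition~\ref{prop:nf}. Choose $x^*\in Q$ minimizing
\[
\psi(x)\triangleq\pi(x)\prod_{i\notin J}W(y_i|x_i)\prod_{i\in J}u_{i,x_i},
\]
and set $w_i=o_{i,x_i^*}$ for $i\in J$. For $x\in Q$,
\[
P(x,w)=\psi(x)\prod_{i\in J}\frac{W(w_i|x_i)}{u_{i,x_i}}>0.
\]
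Every factor is minimized by $x^*$. If $x\ne x^*$, then $x_i\ne x_i^*$ for some $i\in J$, and that factor is strictly larger by \eqref{nf}. Thus all $L$ other words of $Q$ are strictly more probable than $x^*$ at $w$.
\end{IEEEproof}

For $H\subseteq\Xc^n$ with $|H|\ge2$, the \emph{reduced tree} of $H$ is its prefix tree with all nodes that have only one child suppressed. Its leaves are the words of $H$, and each internal node has between $2$ and $q$ children. The last common ancestor of $x$ and $x'$ is their common prefix of length $\partial(x,x')-1$. Put
\[
I(H)\triangleq\{\partial(x,x'):x,x'\in H,\ x\ne x'\}.
\]
This set separates $H$. The reduced tree has fewer internal nodes than leaves, so (compare \cite{bondy})
\begin{equation}\label{I}
|I(H)|\le|H|-1,\qquad\text{and}\qquad I(Q)\subseteq I(H)\text{ for }Q\subseteq H.
\end{equation}

\subsection{Level Sets and a Bound for the Small Ones}\label{dmc3}

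\begin{definition}
A \emph{state} is a pair $(y,t)\in\Yc^n\times(0,\infty)$. Its \emph{level set} is $H(y,t)\triangleq\{x\in\code_n:P(x,y)\ge t\}$. Let $N(y,t)\triangleq|H(y,t)|$, and let $s(y,t)$ be the number of $x\in H(y,t)$ for which $(x,y)$ is a strict error. With $\mu$ the product of counting measure and Lebesgue measure, define
\[
U(R)\triangleq\int N\,\mathbf1\{N>R\}\,d\mu.
\]
\end{definition}

Integration over $t$ gives $\int N\,d\mu=1$ and
\begin{equation}\label{layer}
a=\int(N-L)^+\,d\mu\le U(L)\le1,\qquad b=\int s\,d\mu.
\end{equation}
Two further facts will be used repeatedly. First, replacing $t$ by $\kappa^jt$ in an integrand multiplies its integral by $\kappa^{-j}$. Second,
\begin{equation}\label{kappa}
P(x,w)\ge\kappa P(x,y)\quad\text{if $w$ and $y$ agree outside index $i$ and }W(w_i|x_i)>0.
\end{equation}
Set
\[
D\triangleq\lceil3r/\kappa\rceil,\qquad C\triangleq\lceil16q^3r/\kappa^2\rceil.
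\]

\begin{proposition}\label{prop:small}
For every integer $R\ge L$,
\begin{equation}\label{eq:small}
U(L)\le D^LR\binom R{L-1}\big(U(R)+Rb\big).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Call a state \emph{terminal} if $N>R$ or $s\ge1$. Let $V$ equal $N$ on terminal states and $0$ elsewhere. Then $V\le N\mathbf1\{N>R\}+Rs$, so
\begin{equation}\label{V}
\int V\,d\mu\le U(R)+Rb.
\end{equation}

Fix $t$. For each $y$ with $L<N(y,t)\le R$, choose $Q\subseteq H(y,t)$ of size $L+1$ and apply Proposition~\ref{prop:iso} with $J=I(Q)$. Change $y$ into the resulting $w$ one symbol at a time. By \eqref{I}, this gives outputs $y=y^0,y^1,\ldots,y^m=w$ with $m\le L$. Put $\sigma_j=(y^j,\kappa^jt)$. By \eqref{kappa}, $Q\subseteq H(\sigma_j)$ for every $j$. In particular, $s(\sigma_m)\ge1$. Let $k$ be the first index for which $\sigma_k$ is terminal, and assign the pair $(k,y^k)$ to $y$.

We count the outputs $y$ that are assigned a given pair. Suppose that $k\ge1$. The last change was made at an index in $I(Q)\subseteq I(H(\sigma_k))$, so there are at most $rN(\sigma_k)$ possibilities for $y^{k-1}$. The state $\sigma_{k-1}$ is not terminal, so $|I(H(\sigma_{k-1}))|\le R$. The outputs $y$ and $y^{k-1}$ differ in at most $L-1$ indices, all of which lie in this set. Given $y^{k-1}$, there are thus at most $\binom R{L-1}r^{L-1}$ possibilities for $y$. Altogether, at most $r^L\binom R{L-1}V(\sigma_k)$ outputs are assigned the pair. This bound also holds for $k=0$, where there is only one.

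It follows that
\[
\big|\{y:L<N(y,t)\le R\}\big|\le r^L\binom R{L-1}\sum_{k=0}^L\sum_{w}V(w,\kappa^kt).
\]
Integrating over $t$ and using \eqref{V}, we obtain
\[
\mu\{L<N\le R\}\le(L+1)\Big(\frac r\kappa\Big)^L\binom R{L-1}\big(U(R)+Rb\big).
\]
Now \eqref{eq:small} follows from $U(L)\le U(R)+R\,\mu\{L<N\le R\}$ and $L+2\le3^L$.
\end{IEEEproof}

\subsection{Neighboring Codewords and a Bound for the Large Level Sets}\label{dmc4}

\begin{definition}
For $x\in H$, let $I_x(H)\triangleq\{\partial(x,x'):x'\in H\setminus\{x\}\}$. Distinct words $x,x'\in H$ are \emph{neighbors in $H$} if each of $I_x(H)$ and $I_{x'}(H)$ contains at most one index larger than $\partial(x,x')$.
\end{definition}

Equivalently, both words lie at most two levels below their last common ancestor in the reduced tree of $H$.

\begin{example}
Let $H=\{0000,0001,0010,0100,1000\}$. Then $I_{0000}(H)=\{1,2,3,4\}$ and $I_{0010}(H)=\{1,2,3\}$. The words $0000$ and $0010$ first differ at index $3$, so they are neighbors. The words $0000$ and $0100$ first differ at index $2$, so they are not.\hfill$\Box$
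\end{example}

\begin{proposition}\label{prop:tree}
If $H\subseteq\Xc^n$ and $|H|\ge2$, then each word has at most $2q^2$ neighbors in $H$, and there are at least $|H|/4$ unordered pairs of neighbors.
\end{proposition}
\begin{IEEEproof}
A neighbor of $x$ is a leaf at most two levels below the parent or the grandparent of $x$. Each of these nodes has at most $q^2$ such leaves, which proves the first claim.

For each leaf $x$ with no neighbor, choose a sibling $\nu(x)$ of $x$. Neither $\nu(x)$ nor any child of $\nu(x)$ is a leaf, since it would be a neighbor of $x$. Distinct leaves without neighbors have distinct parents, so $\nu$ is injective.

Now delete all the leaves. In the remaining tree, each $\nu(x)$ still has at least two children. Any rooted tree has fewer nodes with at least two children than childless nodes. Here there are at most $|H|/2$ childless nodes, because each was the parent of at least two deleted leaves. Hence at least half of the words have a neighbor, which proves the second claim.
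\end{IEEEproof}

\begin{proposition}\label{prop:large}
Let $h=1$ if $L\ge q-1$, and $h=q$ otherwise. For every $R\ge L$,
\begin{equation}\label{eq:large}
U(R)\le Cb+\frac{CL}R\,U(R/h).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $E(y,t)$ be the set of $x\in H(y,t)$ with $P(x,y)\ne P_{(L)}(y)$. At most $L-1$ codewords lie strictly above $P_{(L)}(y)$, and those strictly below it give strict errors. Therefore
\begin{equation}\label{E}
|E(y,t)|\le s(y,t)+L-1.
\end{equation}

\emph{Finding tied pairs.} Fix $t$, and let $y$ satisfy $N(y,t)>R$. Then $P_{(L)}(y)\ge t$. Let $\Tc(y,t)$ be the set of unordered pairs $\{x,x'\}$ that are neighbors in $H(y,\kappa^2t)$ and satisfy $P(x,y)=P(x',y)=P_{(L)}(y)$. Every other pair of neighbors in $H(y,\kappa^2t)$ meets $E(y,\kappa^2t)$. Since $H(y,t)\subseteq H(y,\kappa^2t)$, Proposition~\ref{prop:tree} and \eqref{E} give
\begin{equation}\label{many}
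N(y,t)\le4|\Tc(y,t)|+8q^2\big(s(y,\kappa^2t)+L-1\big).
\end{equation}

\emph{Breaking one tie.} Let $\{x,x'\}\in\Tc(y,t)$ and $i=\partial(x,x')$. Let $\beta$ be a most frequent letter at index $i$ among the words of $H(y,t)$, and put
\[
A=\begin{cases}
\{\alpha:W(y_i|\alpha)>0\},&L\ge q-1;\\
\{x_i,x_i',\beta\},&2\le L<q-1;\\
\{x_i,x_i'\},&1=L<q-1.
\end{cases}
\]
In each case $x_i,x_i'\in A$, $|A|\le L+1$ and $y_i\in\Yc_A$, so $A$ is independent. By \eqref{nf}, the ratio $W(o|x_i)/W(o|x_i')$ is less than $u_{x_i}/u_{x_i'}$ at $o=o_{x_i}$ and greater than it at $o=o_{x_i'}$. At one of these two outputs, the ratio differs from its value at $y_i$. Replace $y_i$ by that output and call the result $w$. It has the following properties.
\begin{enumerate}
\item[a)] \emph{Both $x$ and $x'$ lie in $H(w,\kappa t)$, and at least one of them lies in $E(w,\kappa t)$.} The first assertion follows from \eqref{kappa}, and the second from $P(x,w)\ne P(x',w)$.
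\item[b)] \emph{The words $x$ and $x'$ are neighbors in $H(w,\kappa t)$.} Indeed, let $x''\in H(w,\kappa t)$ satisfy $\partial(x,x'')>i$. Then $x_i''=x_i$, so $W(y_i|x_i'')>0$. Applying \eqref{kappa} with $y$ and $w$ interchanged gives $x''\in H(y,\kappa^2t)$. Thus every index larger than $i$ in $I_x(H(w,\kappa t))$ also lies in $I_x(H(y,\kappa^2t))$, which has at most one such index. The same argument applies to $x'$.
\item[c)] \emph{If $L\ge2$, then $N(w,\kappa t)>R/h$.} By \eqref{kappa}, every word of $H(y,t)$ whose $i$th letter is in $A$ belongs to $H(w,\kappa t)$. By the choice of $A$, there are at least $N(y,t)/h$ such words.
\end{enumerate}

\emph{Counting.} Still with $t$ fixed, we count the choices of $(y,\{x,x'\})$ that produce a given $w$. By a), b) and Proposition~\ref{prop:tree}, there are at most $2q^2|E(w,\kappa t)|$ possibilities for the pair. The pair determines $i$, after which there are at most $r$ possibilities for $y$. By \eqref{E} and c),
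\begin{equation}\label{few}
\sum_{y:\,N(y,t)>R}|\Tc(y,t)|\le2q^2r\sum_w\Big(s(w,\kappa t)+(L-1)\mathbf1\{N(w,\kappa t)>R/h\}\Big).
\end{equation}
When $L=1$, the last term vanishes and c) is not needed.

Sum \eqref{many} over the outputs $y$ with $N(y,t)>R$, insert \eqref{few}, and integrate over $t$. This yields
\begin{align*}
U(R)&\le\frac{8q^2r}\kappa\Big(b+L\,\mu\{N>R/h\}\Big)+8q^2\Big(\frac b{\kappa^2}+L\,\mu\{N>R\}\Big)\\
&\le\frac{16q^2r}{\kappa^2}\Big(b+L\,\mu\{N>R/h\}\Big).
\end{align*}
Since $\mu\{N>R/h\}\le(h/R)\,U(R/h)$ and $h\le q$, we obtain \eqref{eq:large}.
\end{IEEEproof}

\subsection{Derivation of the Upper Bound}\label{dmc5}

We first prove that $a\le K^Lb$ for a constant $K$ depending only on $W$. All values of $U$ are at most $1$, so they may be subtracted from both sides of an inequality.

Suppose that $L\ge q-1$, so that $h=1$. With $R=2CL$, \eqref{eq:large} gives $U(R)\le2Cb\le Rb$. By \eqref{layer} and \eqref{eq:small},
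\begin{equation}\label{case1}
a\le U(L)\le2R^2\,2^RD^L\,b\le8^RD^L\,b=\big(64^CD\big)^L\,b.
\end{equation}

Suppose instead that $L<q-1$, so that $h=q$. Put
\[
\rho\triangleq2D^Lq^{L(L+1)}(CL)^{L+1},\qquad R\triangleq q^{L+1}\rho.
\]
For $j\in[L+1]$, \eqref{eq:large} gives $U(q^j\rho)\le Cb+(CL/\rho)\,U(q^{j-1}\rho)$. Since $CL/\rho\le1/2$ and $U(\rho)\le U(L)$, iteration yields
\[
U(R)\le2Cb+(CL/\rho)^{L+1}U(L).
\]
Insert this into \eqref{eq:small} and use $R\binom R{L-1}\le R^L$. The coefficient of $U(L)$ on the right becomes $D^LR^L(CL/\rho)^{L+1}=1/2$. Hence
\begin{equation}\label{case2}
a\le U(L)\le2D^LR^L(2C+R)\,b.
\end{equation}
This case involves fewer than $q$ values of $L$, so the factor in \eqref{case2} is bounded by a constant depending only on $W$. Together, \eqref{case1} and \eqref{case2} give $a\le K^Lb$.

The next proposition covers $L>n$. It is also used for Corollary~\ref{cor:exp}.

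\begin{proposition}\label{prop:sep}
If every set of $L+1$ codewords is separated by some set of at most $m\le n$ indices, then
\[
a\le(L+1)\binom nm\Big(\frac r\kappa\Big)^mb.
\]
\end{proposition}
\begin{IEEEproof}
Fix $t$. For each $y$, choose $\lfloor N(y,t)/(L+1)\rfloor$ disjoint subsets $Q$ of $H(y,t)$ of size $L+1$. Their number is at least $(N(y,t)-L)^+/(L+1)$. Proposition~\ref{prop:iso} and \eqref{kappa} assign to each $(y,Q)$ a strict error $(x^*,w)$, where $x^*\in Q\cap H(w,\kappa^mt)$ and $w$ differs from $y$ in at most $m$ indices. Given $(x^*,w)$, there are at most $\binom nmr^m$ possibilities for $y$, and $Q$ is then determined by disjointness. Thus
\[
\sum_y(N(y,t)-L)^+\le(L+1)\binom nmr^m\sum_ws(w,\kappa^mt).
\]
Integrating over $t$ and using \eqref{layer} proves the claim.
\end{IEEEproof}

Taking $m=n$ and using $L+1\le|\code_n|\le q^n$, we get $a\le(qr/\kappa)^nb$. After enlarging $K$ so that $K\ge qr/\kappa$, we have both $a\le K^Lb$ and $a\le K^nb$. This proves \eqref{dmcbound} and completes the proof of Theorem~\ref{thm:dmc}.

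\section{Conclusion}\label{sec:concl}

Over all codes and priors, the largest factor by which ties raise the list error probability on the BSC is exactly $p^{-\min\{n,L\}}$ for $L<2^n$. In the same range, on any DMC with two confusable inputs, the factor is exponential in $\min\{n,L\}$ if the channel is $L$-independent, and is infinite otherwise.

Some questions remain. The constant $K$ produced by our proof is large, and we have not determined its best value for a general channel. Our upper bounds apply to uniform priors, but the worst case among uniform priors on the BSC is determined only up to a factor $L+1$ when $3\le L<n$. We also do not know which channels have a bounded ratio when only uniform priors are allowed; $L$-independence is sufficient for this, but may not be necessary.

\appendices

\section{The Proof of Proposition \ref{prop:nf}}\label{app:nf}

We use a nonlinear eigenvector, in the spirit of \cite{agg}. The case $|A|=1$ is trivial, so let $|A|\ge2$. On the probability simplex indexed by $A$, define the continuous map
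\[
\Phi(u)_\alpha\triangleq\min_{o\in\Yc_A}\ \max_{\beta\in A\setminus\{\alpha\}}\ u_\beta\,\frac{W(o|\alpha)}{W(o|\beta)}.
\]
If $u_\beta>0$, then $\Phi(u)_\alpha>0$ for every $\alpha\ne\beta$. In particular, $\Phi(u)\ne0$. Brouwer's theorem, applied to $u\mapsto\Phi(u)/\sum_\alpha\Phi(u)_\alpha$, gives a point $u$ and a number $\gamma>0$ with $\Phi(u)=\gamma u$. The same positivity property shows that every component of $u$ is positive.

Apply Definition~\ref{def:ind} with $\theta_\alpha=1/u_\alpha$. There are $\alpha$ and $o$ such that $W(o|\alpha)/u_\alpha<W(o|\beta)/u_\beta$ for all $\beta\ne\alpha$. Hence $\Phi(u)_\alpha<u_\alpha$, so $\gamma<1$. It follows that $\Phi(u)_\alpha<u_\alpha$ for \emph{every} $\alpha\in A$. Taking $o_\alpha$ to attain the minimum in the definition of $\Phi(u)_\alpha$ gives \eqref{nf}.

\section{The Proofs of Corollaries \ref{cor:exp} and \ref{cor:gen}}\label{app:cor}

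\begin{IEEEproof}[Proof of Corollary \ref{cor:exp}]
Sufficiency in i) follows from \eqref{dmcbound}. Conversely, suppose that $\frac1n\log\Gamma_n(L_n)\to0$. Theorem~\ref{thm:dmc} iii) forces $W$ to be $L_n$-independent for all large $n$. Theorem~\ref{thm:dmc} ii) forces $\min\{n,L_n\}=o(n)$, and hence $L_n=o(n)$.

For ii), let $m=\lceil2n\ln(L_n+1)/d_n\rceil=o(n)$, and draw $m$ indices independently and uniformly from $[n]$. Two given codewords agree at all of them with probability at most $e^{-md_n/n}\le(L_n+1)^{-2}$. By the union bound, every set of $L_n+1$ codewords is separated by some set of at most $m$ indices. As $m=o(n)$ and $\log(L_n+1)=o(n)$, the factor in Proposition~\ref{prop:sep} is $e^{o(n)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:gen}]
Almost every $W$ has positive entries and has the property that, in each square submatrix, different permutations select different products of entries. Indeed, the difference of two such products is a nonzero polynomial that is homogeneous in each row, so it does not vanish identically on stochastic matrices. Fix such a $W$. Every nonempty set of inputs is confusable, so by Theorem~\ref{thm:dmc} it suffices to show that $A$ is independent if and only if $|A|\le r$.

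If $A$ is independent, the outputs $o_\alpha$ in \eqref{nf} are distinct, so $|A|\le r$. Conversely, let $|A|\le r$. Among the bijections from $A$ to a fixed set of $|A|$ outputs, let $\phi$ be the unique minimizer of $\prod_\alpha W(\phi(\alpha)|\alpha)$. Suppose that some weights $\theta$ violate independence. For each $\alpha$, choose $\tau(\alpha)\ne\alpha$ minimizing $\theta_\beta W(\phi(\alpha)|\beta)$ over $\beta\in A$. The map $\tau$ has a cycle of length at least two. Along it, reassign the output $\phi(\alpha)$ to the input $\tau(\alpha)$. The weights cancel around the cycle, so this gives a different bijection whose product is no larger. This contradicts the choice of $\phi$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{pv} H.~V. Poor and S.~Verd\'u, ``A lower bound on the probability of error in multihypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, pp.~1992--1994, 1995.

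\bibitem{gpv} P.-N. Chen and F.~Alajaji, ``A generalized Poor-Verd\'u error bound for multihypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, pp.~311--316, 2012.

\bibitem{conf} L.-H. Chang, P.-N. Chen, F.~Alajaji, and Y.~S. Han, ``The asymptotic generalized Poor-Verd\'u bound achieves the BSC error exponent at zero rate,'' arXiv:2001.01159, 2020.

\bibitem{ccah} L.-H. Chang, P.-N. Chen, F.~Alajaji, and Y.~S. Han, ``Decoder ties do not affect the error exponent of the memoryless binary symmetric channel,'' arXiv:2007.04080, 2020.

\bibitem{cca} L.-H. Chang, P.-N. Chen, and F.~Alajaji, ``On decoder ties for the binary symmetric channel with arbitrarily distributed input,'' arXiv:2303.08175, 2023.

\bibitem{elias} P.~Elias, ``List decoding for noisy channels,'' in \emph{IRE WESCON Convention Record}, part~2, 1957.

\bibitem{ag} E.~Asadi Kangarshahi and A.~Guill\'en i F\`abregas, ``Minimum probability of error of list $M$-ary hypothesis testing,'' arXiv:2110.14608, 2021.

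\bibitem{hke} E.~Haim, Y.~Kochman, and U.~Erez, ``The importance of tie-breaking in finite-blocklength bounds,'' arXiv:1302.2183, 2013.

\bibitem{honda} J.~Honda, ``Comprehensive analysis on exact asymptotics of random coding error probability,'' arXiv:1707.04401, 2017.

\bibitem{tashma} N.~Ta-Shma, ``A simple proof of the isolation lemma,'' \emph{Electronic Colloquium on Computational Complexity}, 2015.

\bibitem{mvv} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, pp.~105--113, 1987.

\bibitem{dss} M.~Develin, F.~Santos, and B.~Sturmfels, ``On the rank of a tropical matrix,'' arXiv:math/0312114, 2003.

\bibitem{ir} Z.~Izhakian and L.~Rowen, ``The tropical rank of a tropical matrix,'' \emph{Comm. Algebra}, vol.~37, 2009.

\bibitem{agg} M.~Akian, S.~Gaubert, and A.~Guterman, ``Tropical polyhedra are equivalent to mean payoff games,'' arXiv:0912.2462, 2009.

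\bibitem{bondy} J.~A. Bondy, ``Induced subsets,'' \emph{J. Combin. Theory Ser. B}, vol.~12, pp.~201--202, 1972.

\end{thebibliography}

\end{document}
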